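# Projection-free Private Gradient Summation is Nearly Optimal on Every Constraint Set, with or without Privacy Expiration

Claude

*Autonomous unpublished manuscript*

***Abstract*—Private Frank-Wolfe methods are valued for two reasons: they reach the constraint set through a linear optimization oracle, and their error can be nearly independent of the dimension. The known methods with the second property scan the vertices of the set, and so give up the first. We show that both can be had at once when gradients are bounded in $\ell_1$. For every compact convex set $\mathcal C\subset\mathbb R^d$, one algorithm releases the sum of $n$ gradients with $(\epsilon,\delta)$-differential privacy using polynomially many oracle calls. For constant $\epsilon$, its worst error over $\mathcal C$ is within a factor $\mathrm{polylog}(dn/\delta)$ of that of the best private mechanism for $\mathcal C$, efficient or not. Neither this factor nor the running time depends on the number of extreme points, which may be exponential or infinite. This determines the value of privacy expiration on every constraint set: with a window of length $W$, the optimal error at any time is the offline optimum for $W$ records, up to logarithmic factors. It also gives a fully private projection-free learner with regret $\tilde O(\sqrt{T\ln N/\epsilon})$ for i.i.d. smooth convex losses on any polytope with $N$ vertices.**

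***Index Terms*—Differential Privacy, Linear Optimization Oracle, Privacy Expiration, Instance Optimality, Online Convex Optimization**

## I. Introduction

Many constraint sets have exponentially many vertices and yet admit fast linear optimization. Flow, matroid and order polytopes are examples. Lou and Cheung [1] brought private online learning to such sets, with two aims. The first was to obtain both the cheap iterations of the Frank-Wolfe method and the better utility known for its private versions. The second was to learn how much accuracy is gained when privacy expires after $W$ rounds [4], [5]. Their algorithms rest on a private running sum of gradients. Noise is added to every coordinate of that sum, so their bounds carry a factor $d$ or $\sqrt d$.

The better utility that motivated them is due to Talwar, Thakurta and Zhang [2]; see also [3]. On a polytope with $N$ vertices, it replaces powers of $d$ by $\ln N$. It is obtained by a private selection among all $N$ vertices, which a linear oracle does not provide. We therefore ask how accurately a gradient sum can be released for a given constraint set, and whether the oracle is enough to reach that accuracy.

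For $\ell_1$-bounded gradients this is private query release, with one query per extreme point and a data universe of size $d$. Private multiplicative weights has error $\tilde O(\sqrt{n\ln N/\epsilon})$ [6], [7], but it works from a list of the queries, as does a recent acceleration [8]. The oracle-based methods of [9], [10] optimize over the data universe and still scan the queries. The mechanisms of [11]–[13] compete with the best mechanism for a given list of queries, but in mean squared error, which does not control the loss of a minimizer. Methods with an oracle over the queries have needed small separator sets [14] or public samples [15]. Cuts of a graph have been handled through the particular structure of their semidefinite relaxation [16]. We know of no earlier method that achieves polylogarithmic dependence on $d$ from the oracle alone on a general set.

**Contributions.** 1) We give a private summation algorithm that uses only the linear oracle and, for constant $\epsilon$, is optimal up to polylogarithmic factors for every constraint set and every sample size (Theorems 1 and 2). 2) We determine, to the same precision, the optimal error under privacy expiration for every constraint set, and attain it without projections (Theorems 3 and 4). 3) We obtain a private Frank-Wolfe learner that has the $\ln N$ dependence and never lists the vertices (Theorem 5). All proofs are in the Appendix.

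The construction borrows regularized maximum-entropy fitting [21] and sample-and-aggregate [17]. The comparison with the optimal mechanism combines Elton's theorem [20] with a reconstruction attack [18]; Roth [19] used such an attack on shattered sets. The ingredients we add are a halving scheme in an interpolated norm, an aggregator that is stable in two metrics at once, and a passage from Hellinger stability to differential privacy.

## II. Background

### A. Problem Setup

Let $\mathcal C\subset\mathbb R^d$ be compact and convex, scaled so that $\max_{x\in\mathcal C}\|x\|_\infty=1$. It is accessible only through a fixed function
$$\mathcal{LO}(g)\in\arg\min_{x\in\mathcal C}\langle g,x\rangle .$$
The scaling can be found with $2d$ calls. Records $g_1,g_2,\dots$ lie in the unit $\ell_1$ ball $\mathbb B$. This also covers records in the convex hull of any known list $\pm z_1,\dots,\pm z_d$, through the map $x\mapsto(\langle z_i,x\rangle)_i$.

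*Definition 1: (Error)* The error of an estimate $\hat G$ of $G=\sum_i g_i$ is $\|\hat G-G\|_{\mathcal C}$, where
$$\|z\|_{\mathcal C}=\max_{x\in\mathcal C}|\langle z,x\rangle|\le\|z\|_1 .$$

Two oracle calls give the value and a subgradient of this seminorm. The point $\mathcal{LO}(\hat G)$ minimizes $\langle G,\cdot\rangle$ up to $2\|\hat G-G\|_{\mathcal C}$.

Throughout, $d,n,W\ge2$, $0<\epsilon\le1$ and $0<\delta\le1/2$. The notation $\tilde O$ hides powers of the logarithms of $d$, $1/\delta$ and the relevant length ($n$, $W$ or $T$). It never hides a dependence on $N$. We use real arithmetic, and count scalar root finding and scalar sampling as elementary operations.

### B. Differential Privacy and Privacy Expiration

Write $X\approx_{\epsilon,\delta}X'$ if $P[X\in O]\le e^\epsilon P[X'\in O]+\delta$ for every event $O$, and likewise with $X,X'$ exchanged.

*Definition 2: (DP and window DP [24], [4], [1])* A mechanism is $(\epsilon,\delta)$-DP if its outputs on any two inputs that differ in one record satisfy $\approx_{\epsilon,\delta}$. A streaming mechanism is window $(\epsilon,\delta)$-DP with window $W$ if, for every $t$, this holds for its first $t$ outputs whenever the differing record has index greater than $t-W$.

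### C. The Benchmark

*Definition 3: (Optimal error)* Let
$$\mathrm{OPT}(n)=\inf_M\ \sup_{g_1,\dots,g_n\in\mathbb B}\mathbb E\,\Big\|M(g)-\sum_i g_i\Big\|_{\mathcal C},$$
where $M$ ranges over all $(1,1/2)$-DP mechanisms.

Such an $M$ may know $\mathcal C$ completely and take unlimited time. Every $(\epsilon,\delta)$-DP mechanism has worst-case expected error at least $\mathrm{OPT}(n)$. With independent uniform signs $\sigma_i$, we also put
$$\mathrm{Rad}(n)=\sup_{z_1,\dots,z_n\in\mathbb B}\mathbb E\Big\|\sum_i\sigma_iz_i\Big\|_{\mathcal C},\qquad \Psi(n)=\min\{\mathrm{OPT}(n),\mathrm{Rad}(n)\}.$$
If $\mathcal C$ has $N$ vertices, then $\mathrm{Rad}(n)\le\sqrt{2n\ln(2N)}$.

## III. Proposed Method

Table I compares the result with earlier ones. We first explain the idea on an example and build one private correction step. We then iterate the step and apply the resulting algorithm to streams.

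**TABLE I. Private sums of $n$ records (constant $\epsilon$, logarithms of $d,n,1/\delta$ omitted)**

| Method | Access to $\mathcal C$ | Error |
|---|---|---|
| Gaussian noise, as in [1] | linear oracle | $\sqrt{d\ln N}$ |
| Multiplicative weights [6], [7] | vertex list | $\sqrt{n\ln N}$ |
| Geometric mechanisms [11], [12] | vertex list | optimal in mean square over the list |
| This paper | linear oracle | $\min\{\mathrm{OPT}(n),\sqrt{n\ln N}\}$ |

### A. A Mini-example

Let $\mathcal C$ be the convex hull of the vectors $(1,\dots,1,0,\dots,0)$, so that $\|z\|_{\mathcal C}$ is the largest absolute prefix sum. The tree mechanism has polylogarithmic error here. Releasing a random sample looks much worse, because $s$ random signs have prefix sums of order $\sqrt s$.

However, deleting about $s/D$ of the signs keeps all prefix sums within $\pm D$. Sampling noise is thus the sum of a part that is small in $\|\cdot\|_{\mathcal C}$ and a part of small $\ell_1$ mass. The second part is a smaller instance of the original problem, and can be corrected in a later stage.

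We accordingly measure progress by the seminorm
$$|z|_\lambda=\min_{a\in\mathbb R^d}\big\{\|a\|_1+\|z-a\|_{\mathcal C}/\lambda\big\},\tag{1}$$
the $K$-functional of interpolation theory. Lemma 1 shows that the example is typical: whenever *some* private mechanism is accurate for $\mathcal C$, sampling is accurate in (1).

### B. A Private Correction Step

Let $\Delta$ be the probability simplex in $\mathbb R^{2d}$, and define $(Ap)_i=p_i-p_{d+i}$, so that $A\Delta=\mathbb B$. Let $\mathrm{Poi}(\mu)$ be a vector of independent Poisson variables with means $\mu_i$. Square roots of vectors are taken coordinatewise. We fix
$$\ell=\Big\lceil10\ln\frac{dn}\delta\Big\rceil,\qquad \xi=\frac1{36\ell},\qquad \Lambda=\frac\ell\xi,\qquad \theta=\frac\epsilon{4\ell^3},\qquad \zeta=\frac{\xi^3}{9\Lambda},$$
$$m=\Big\lceil\frac{12\sqrt\Lambda\,\ell^2}{\xi\theta}\Big\rceil,\qquad \Gamma=\frac{256\,m\Lambda}{\theta^2},\qquad B_{\min}=\frac{196\,\ell\,\Gamma}{\zeta^2}.\tag{2}$$
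Thus $1/\zeta=O(\ell^5)$, $\Gamma=O(\ell^{15}/\epsilon^3)$ and $B_{\min}=O(\ell^{26}/\epsilon^3)$.

*1) Sampling:* The optimal mechanism enters the analysis only through the next lemma.

**Lemma 1:** We have $\Psi(n)\ge1/8$. Moreover, there is an absolute constant $K\ge1$ with the following property. Let $\lambda>0$, $\ell\le s\le n/5$, $q\in\mathbb R_+^{2d}$ with $0<\|q\|_1\le2$, and $Z\sim\mathrm{Poi}(sq)$. With probability at least $1-3e^{-\ell}$,
$$|AZ/s-Aq|_\lambda\le K\Big(\frac{\Psi(n)}{\lambda s}\Big)^{1/3}+7\sqrt{\ell/s}.$$

*2) Fitting:* For $r\in\mathbb R^d$, let $\mathrm{Fit}(r)$ minimize
$$F_r(p)=\mathrm{KL}(p\,\|\,\mathrm{uniform})+\Lambda\,|r-Ap|_\lambda\tag{3}$$
over $\Delta$, up to additive error $1/n$.

**Lemma 2:** A strictly positive $\mathrm{Fit}(r)$ can be computed deterministically in $O\big(n^2\Lambda^2(1+\|r\|_1)^2(1+1/\lambda)^2\ln d\big)$ iterations. Each uses two oracle calls and $O(d)$ operations. For all $r,r'$,
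$$|r-A\,\mathrm{Fit}(r)|_\lambda\le\min_{p\in\Delta}|r-Ap|_\lambda+\xi,\tag{4}$$
$$\big\|\sqrt{\mathrm{Fit}(r)}-\sqrt{\mathrm{Fit}(r')}\big\|_2\le\sqrt{\Lambda|r-r'|_\lambda}+2/\sqrt n.\tag{5}$$

The Hellinger stability (5) does not make samples from the fit private, because a coordinate of small mass may change by a large factor. The next lemma shows that only a few sampled points fall on such coordinates.

**Lemma 3:** Let $\mu,\mu'$ be positive vectors with $\|\sqrt\mu-\sqrt{\mu'}\|_2\le\theta/4$. Let $I=\{i:|\ln(\mu_i/\mu_i')|\le\theta\}$ and $\delta_0=e^{2-\ell}$. For independent $Z\sim\mathrm{Poi}(\mu)$ and $Z'\sim\mathrm{Poi}(\mu')$:

(a) $Z_I\approx_{\ell\theta,\delta_0}Z'_I$;

(b) $\sum_{i\notin I}(Z_i+Z_i')\le\ell$ with probability at least $1-\delta_0$.

*3) Aggregation:* To remove the influence of those few points, we refit $m$ independent samples and combine the results. Given $p_1,\dots,p_m\in\Delta$, let $u_i>0$ solve
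$$\frac1m\sum_{j=1}^m\min\Big\{1,\frac{\sqrt{p_{j,i}}}{u_i}\Big\}=1-\xi+\frac\xi\ell\ln u_i,\tag{6}$$
and set $\mathrm{Agg}(p_1,\dots,p_m)=(u_i^2)_i$. The root exists and is unique, since the left side is continuous, bounded and nonincreasing, while the right side increases from $-\infty$ to $\infty$.

**Lemma 4:** Let $q=\mathrm{Agg}(p_1,\dots,p_m)$. Then $\|q\|_1\le5$, and the following hold.

(a) If replacing one $p_j$ by $p_j'$ turns $q$ into $q'$, then
$$\max_i\Big|\ln\frac{q_i}{q_i'}\Big|\le\frac{2\ell}{\xi m},\qquad \big\|\sqrt q-\sqrt{q'}\big\|_2\le\frac{\ell}{\xi m}\Big\|\sqrt{p_j}-\sqrt{p_j'}\Big\|_2 .$$

(b) If $p^\circ\in\Delta$ and $\|\sqrt{p_j}-\sqrt{p^\circ}\|_2^2\le\xi^3$ for all $j$, then $\|q-p^\circ\|_1\le13\xi$.

---
**Algorithm 1** Private correction: $\mathrm{Step}(r,\lambda,s)$

1. Set $p=\mathrm{Fit}(r)$.
2. For $j=1,\dots,m$, draw $Z_j\sim\mathrm{Poi}(sp)$ independently and set $p_j=\mathrm{Fit}(AZ_j/s)$.
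3. Set $q=\mathrm{Agg}(p_1,\dots,p_m)$ and draw $Y\sim\mathrm{Poi}(sq)$.
4. **Output** $AY/s$.
---

### C. Private Summation with Linear Oracle

Each call of Algorithm 1 halves the $\ell_1$ mass that remains to be corrected. The algorithm does not know $\mathrm{OPT}(n)$, so it tries every error level $\alpha$ and selects among the results privately.

---
**Algorithm 2** Projection-Free Summation (PFS)

**Input:** $g_1,\dots,g_n\in\mathbb B$ with sum $G$, and $\epsilon,\delta$.

1. Start a candidate list containing the zero vector.
2. For each power of two $\alpha\in[1,n]$:
   - Set $\hat G=0$ and $B=n$.
   - While $B\ge B_{\min}$, add $B\cdot\mathrm{Step}\big((G-\hat G)/B,\ \alpha/B,\ B/\Gamma\big)$ to $\hat G$, and then halve $B$.
   - If $\|\hat G\|_{\mathcal C}>2n$, reset $\hat G=0$. Add $\hat G$ to the list.
3. **Output** a candidate $\hat G$ drawn with probability proportional to $\exp(-\epsilon\|\hat G-G\|_{\mathcal C}/8)$.
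---

**Privacy Guarantee:**

**Theorem 1:** (privacy and cost) PFS is $(\epsilon,\delta)$-DP. In expectation it makes $n^{O(1)}$ oracle calls and $d\,n^{O(1)}$ other operations.

**Utility Analysis:**

**Theorem 2:** (near-optimality on every constraint set) For every $\mathcal C$, every $n$ and every input, PFS satisfies
$$\mathbb E\|\hat G-G\|_{\mathcal C}\le O\Big(\frac{\ln^{30}(dn/\delta)}{\epsilon^3}\Big)\cdot\min\{\mathrm{OPT}(n),\mathrm{Rad}(n)\}.$$
The implied constant is absolute.

For polytopes, subsampling recovers the dependence on $\epsilon$ of private multiplicative weights.

**Corollary 1:** If $\mathcal C$ has $N$ vertices, there is an $(\epsilon,\delta)$-DP algorithm with the cost in Theorem 1 and expected error $\tilde O(\sqrt{n\ln(2N)/\epsilon})$.

**Discussion:** For constant $\epsilon$, a complete description of $\mathcal C$ and unlimited computation improve on the oracle by at most a polylogarithmic factor. In learning terms, a class of $N$ hypotheses on a domain of size $d$ can be privately learned to excess error $\gamma$ from $\tilde O(\ln(2N)/(\epsilon\gamma^2))$ examples, using a non-private weighted ERM oracle. No separator set or public sample is needed. Neel, Roth and Wu [14] asked whether privately learnable classes can be learned oracle-efficiently. This gives a positive answer for finite classes when time polynomial in the domain size is allowed, but not when time must be polylogarithmic in it.

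### D. Online Learning with Linear Oracle

*1) Privacy expiration:* We place PFS at the nodes of the window tree of [4], [1]. Cut the stream into blocks of $W$ rounds and let $h=\lceil\log_2W\rceil$. In each block, take the dyadic intervals of lengths $1,2,\dots,2^h$, truncated at the end of the block. When an interval is complete, pad its records with zeros to length $W$, and run PFS with parameters $(\epsilon/(h+1),\delta/(h+1))$.

At time $t$, output the sum $\hat G_t$ of three terms:

- the exact sum of all blocks before the previous one;
- the root estimate of the previous block;
- the estimates for the dyadic decomposition of the current block so far.

**Theorem 3:** (window privacy) This mechanism is window $(\epsilon,\delta)$-DP with window $W$.

**Theorem 4:** (optimal error under expiration) Let $G_t=\sum_{\tau\le t}g_\tau$. For every $\mathcal C$, every stream and every $t$,
$$\mathbb E\|\hat G_t-G_t\|_{\mathcal C}\le O\big(\epsilon^{-3}\ln^{34}(dW/\delta)\big)\cdot\mathrm{OPT}(W).$$
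With Corollary 1 at the nodes, the bound is $\tilde O(\sqrt{W\ln(2N)/\epsilon})$. Conversely, at each $t\ge W$, every window $(\epsilon,\delta)$-DP mechanism has worst-case expected error at least $\mathrm{OPT}(W)$.

In particular, $\mathcal{LO}(\hat G_t)$ solves online ERM for linear losses, with an expected excess total loss that does not grow with $t$.

*2) Smooth convex losses:* Suppose that every loss is convex and differentiable, and that on $\mathcal C$
$$\|\nabla f(x)\|_1\le1,\qquad\|\nabla f(x)-\nabla f(y)\|_1\le\|x-y\|_\infty.\tag{7}$$
We use Corollary 1 inside the tree-based variance reduction of Asi et al. [3].

**Regret Analysis:**

**Theorem 5:** (regret without expiration) Let $\mathcal C$ have $N$ vertices. There is an online algorithm that accesses $\mathcal C$ only through $\mathcal{LO}$, runs in expected polynomial time, and is $(\epsilon,\delta)$-DP on all sequences satisfying (7). If the losses are i.i.d. with mean $F$, its decisions satisfy
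$$\mathbb E\sum_{t=1}^T\Big(F(x_t)-\min_{\mathcal C}F\Big)=\tilde O\big(\sqrt{T\ln(2N)/\epsilon}\big).$$

**Discussion:** For constant $\epsilon$, this is the usual non-private rate up to logarithms. As an example, take least-squares isotonic regression on a poset with $d$ elements and width $w$. The monotone functions into $[0,1]$ form a polytope with at most $(d+1)^w$ vertices, whose linear oracle is a minimum cut computation. Averaging the decisions gives excess population risk $\tilde O(\sqrt{w/(\epsilon T)})$ in polynomial time on every poset. Ghazi et al. [22] obtain a faster empirical rate under pure DP by an exponential mechanism over antichains, and give efficient implementations for total orders.

## IV. Conclusion

For $\ell_1$-bounded gradients and constant $\epsilon$, a linear oracle suffices for nearly optimal private summation on every constraint set. Privacy expiration replaces the length of the stream by the length of the window in the optimal error.

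The results have several limits. The logarithmic exponents are large and have not been optimized, and the ratio in Theorem 2 deteriorates as $\epsilon\to0$. Privacy requires $\delta>0$ and a correct oracle. Optimality concerns the release of the sum, and selecting only a minimizer can be easier. Finally, Theorem 5 is for i.i.d. losses. It does not improve the adversarial regret bounds of [1] for Euclidean-Lipschitz losses.

## Appendix

### A. Known Results

Besides standard concentration and symmetrization inequalities, we use the following.

**Proposition A1:** (Elton's theorem, in the form of [20]) There is an absolute $c>0$ with the following property. Let $z_1,\dots,z_k$ lie in the unit ball of a normed space, with $\mathbb E\|\sum_i\sigma_iz_i\|\ge\rho k$ and $\rho>0$. Then some $I\subseteq[k]$ with $|I|\ge c\rho^2k$ satisfies $\|\sum_{i\in I}a_iz_i\|\ge c\rho\sum_{i\in I}|a_i|$ for all real $a_i$.

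Passing to a quotient extends this to seminorms.

**Proposition A2:** (composite mirror descent [23]) Let $f$ be convex on $\Delta\times\Delta$, with subgradients bounded by $H$ in $\ell_\infty$. Then $J$ steps of entropic composite mirror descent minimize $f(p,p')+\mathrm{KL}(p\|\mathrm{uniform})$ up to $O(H\sqrt{\ln d/J})$. The method is deterministic, its output is strictly positive, and each step uses one subgradient and $O(d)$ operations.

**Proposition A3:** (privacy tools [24], [25])

(a) Privacy parameters add under adaptive composition.

(b) Suppose $k$ candidates have costs of sensitivity $S$. Sampling with probability proportional to $\exp(-\epsilon\cdot\mathrm{cost}/(2S))$ is $\epsilon$-DP, and its expected cost exceeds the minimum by at most $(2S/\epsilon)\ln k$.

(c) Running a $(1,\delta)$-DP mechanism on a uniformly random $k$-subset of $n$ records is $((e-1)k/n,\delta)$-DP.

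### B. Proof of Lemma 1

*Reconstruction.* Suppose that at most $n$ vectors $z_i\in\mathbb B$, $i\in I$, satisfy $\|\sum_i a_iz_i\|_{\mathcal C}\ge\kappa\|a\|_1$ for all $a$. We claim that
$$\mathrm{OPT}(n)\ge\kappa|I|/8.\tag{8}$$
Give a $(1,1/2)$-DP mechanism the records $\sigma_iz_i$ with uniform signs, padded with zeros. Let $\hat\sigma$ be the sign vector whose sum is nearest to the output. By the triangle inequality, the error is at least
$$\tfrac12\Big\|\sum_i(\hat\sigma_i-\sigma_i)z_i\Big\|_{\mathcal C}\ge\kappa\,\#\{i:\hat\sigma_i\ne\sigma_i\}.$$
Let $\pi_i=P[\hat\sigma_i\ne\sigma_i]$. Privacy of record $i$ gives $1-\pi_i\le e\pi_i+1/2$, so $\pi_i\ge1/8$. This proves (8).

Some basis vector has $\|\cdot\|_{\mathcal C}$ equal to 1. Hence $\mathrm{OPT}(n)\ge1/8$ and $\mathrm{Rad}(n)\ge1$.

*Random signs.* Let $1\le k\le n$ and $z_1,\dots,z_k\in\mathbb B$, and define $\rho$ by $\rho k=\mathbb E|\sum_i\sigma_iz_i|_\lambda$. We have $|z_i|_\lambda\le1$ and $\|\cdot\|_{\mathcal C}\ge\lambda|\cdot|_\lambda$. Proposition A1 and (8), with $\kappa=c\rho\lambda$, therefore give $\mathrm{OPT}(n)\ge c^2\rho^3\lambda k/8$. Also $\rho^3\le\rho\le\mathrm{Rad}(n)/(\lambda k)$. So for an absolute constant $K_0\ge1$,
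$$\mathbb E\Big|\sum_{i\le k}\sigma_iz_i\Big|_\lambda\le K_0\,k^{2/3}\big(\Psi(n)/\lambda\big)^{1/3}.\tag{9}$$

*Poisson samples.* The total $M=\|Z\|_1$ is Poisson with mean $s\|q\|_1\le2s$. By Bernstein's inequality, $|M-s\|q\|_1|\le3\sqrt{s\ell}$ except with probability $2e^{-\ell}$. In that case $M\le5s\le n$.

Given $M$, the vector $AZ$ is a sum of $M$ independent signed basis vectors with mean $\bar z=Aq/\|q\|_1$. Symmetrization, (9) and McDiarmid's inequality give, except with probability $e^{-\ell}$,
$$|AZ-M\bar z|_\lambda\le2K_0(5s)^{2/3}\big(\Psi(n)/\lambda\big)^{1/3}+\sqrt{10s\ell}.$$
Finally, $|M\bar z-sAq|_\lambda\le3\sqrt{s\ell}$. Add the two bounds, divide by $s$, and take $K=6K_0$. ∎

### C. Proof of Lemma 2

Let $R=1+\|r\|_1$. The minimizer $a$ in the definition of $|r-Ap|_\lambda$ has $\|a\|_1\le\|r-Ap\|_1\le R$. It can therefore be written as $RAp'$ with $p'\in\Delta$. Apply Proposition A2 to
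$$f(p,p')=\Lambda\big(R\|Ap'\|_1+\|r-Ap-RAp'\|_{\mathcal C}/\lambda\big).$$
A subgradient costs two oracle calls and is bounded by $\Lambda R(1+1/\lambda)$ in $\ell_\infty$. This gives the iteration count.

The KL term lies in $[0,\ln(2d)]$, and $(\ln(2d)+1/n)/\Lambda\le\xi$. This gives (4).

Let $p_r$ be the exact minimizer of $F_r$. It is strictly positive, because the entropy has infinite slope at the boundary. The second term of (3) is convex, so first-order optimality gives
$$F_r(p)-F_r(p_r)\ge\mathrm{KL}(p\|p_r)\ge\|\sqrt p-\sqrt{p_r}\|_2^2\qquad(p\in\Delta).\tag{10}$$
In particular $\|\sqrt{\mathrm{Fit}(r)}-\sqrt{p_r}\|_2\le1/\sqrt n$.

Add (10) for $r$ at $p=p_{r'}$ to (10) for $r'$ at $p=p_r$. Since $|F_r-F_{r'}|\le\Lambda|r-r'|_\lambda$ everywhere, we get $\|\sqrt{p_r}-\sqrt{p_{r'}}\|_2^2\le\Lambda|r-r'|_\lambda$. The triangle inequality gives (5). ∎

### D. Proof of Lemma 3

Let $x_i=\ln(\mu_i/\mu_i')$. We use the inequality $(e^{x/2}-1)^2\ge x^2/8$ for $|x|\le1$.

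(a) We bound a moment of the likelihood ratio, as in Rényi privacy [26]. The inequality above gives $\sum_{i\in I}\mu_i'x_i^2\le\theta^2/2$. Let $\gamma=1/\theta$, and let $L$ be the likelihood ratio of $Z_I$ to $Z_I'$. Then
$$\ln\mathbb E\,L(Z_I)^{\gamma-1}=\sum_{i\in I}\mu_i'\big[e^{\gamma x_i}-1-\gamma(e^{x_i}-1)\big].$$
The bracket and its first derivative vanish at $x_i=0$. Its second derivative is at most $e\gamma^2$ on $[-\theta,\theta]$. The sum is thus at most $(e/2)\gamma^2\theta^2/2\le1$.

By Markov's inequality and $\ell\theta\le1$,
$$P[L(Z_I)>e^{\ell\theta}]\le e^{1-(\gamma-1)\ell\theta}\le\delta_0 .$$
This gives one direction of (a), and the other is symmetric.

(b) For $i\notin I$,
$$\big(\sqrt{\mu_i}-\sqrt{\mu_i'}\big)^2\ge\max\{\mu_i,\mu_i'\}(1-e^{-\theta/2})^2\ge(\mu_i+\mu_i')\theta^2/16.$$
The count in (b) is therefore Poisson with mean at most 1. It exceeds $\ell$ with probability at most $e^{e-1-\ell}\le\delta_0$. ∎

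### E. Proof of Lemma 4

Fix a coordinate $i$, and write $a_j=\sqrt{p_{j,i}}$ and $u=u_i$. Let $S(u)$ be the left side of (6).

(a) Primes denote values after the replacement. By symmetry assume $u'\ge u$. Since $S$ is nonincreasing,
$$\frac\xi\ell\ln\frac{u'}u=S'(u')-S(u)\le S'(u')-S(u')\le\frac1m\min\Big\{1,\frac{|a_j-a_j'|}{u'}\Big\}.$$
The first term of the minimum gives the first claim. The second term, with $u'-u\le u'\ln(u'/u)$, gives $u'-u\le\frac{\ell}{\xi m}|a_j-a_j'|$. Square and sum over coordinates.

(b) Let $b=\sqrt{p_i^\circ}$, $\bar a=\frac1m\sum_ja_j$ and $v^2=\frac1m\sum_j(a_j-b)^2$, with $v\ge0$.

If $u\le b$, then $u\le1$, so $S(u)\le1-\xi$. At least $\xi m$ indices then have $a_j<u$, and hence $b-u\le v/\sqrt\xi$.

If $u\ge e^{-\ell}$, then $\bar a/u\ge S(u)\ge1-2\xi$. Since $\bar a\le b+v$, this gives $u-b\le4\xi b+2v$.

In every case, therefore,
$$|u-b|\le v/\sqrt\xi+4\xi b+e^{-\ell}.$$
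By assumption the $v^2$ sum to at most $\xi^3$ over the coordinates, and (2) gives $\sqrt{2d}\,e^{-\ell}\le\xi$. So $\|\sqrt q-\sqrt{p^\circ}\|_2\le6\xi$. By Cauchy-Schwarz, $\|q-p^\circ\|_1\le6\xi(2+6\xi)\le13\xi$.

For arbitrary inputs, the second case shows that $u\le\max\{e^{-\ell},2\bar a\}$. Squaring and summing gives $\|q\|_1\le5$. ∎

### F. Proof of Theorem 1

Consider one call of Step, and condition on the outputs of all earlier calls. For neighboring inputs, the arguments satisfy $\|r-r'\|_1\le2/B$. Note that $s=B/\Gamma\le B\le n$.

*From the samples to the output.* Let $\mathcal K$ be the randomized map from $Z=(Z_1,\dots,Z_m)$ to $Y$. It has no other access to the data. Changing one entry of $Z$ by one changes a single $p_j$, and by (5) moves $\sqrt{p_j}$ by at most $3\sqrt{\Lambda/s}$. By Lemma 4(a) and the choice of $m$, after at most $\ell$ such changes,
$$\max_i\Big|\ln\frac{q_i}{q_i'}\Big|\le\frac{2\ell^2}{\xi m}\le\theta,\qquad\big\|\sqrt{sq}-\sqrt{sq'}\big\|_2\le\frac{3\sqrt\Lambda\,\ell^2}{\xi m}\le\frac\theta4 .$$
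Lemma 3(a) applies with $I$ containing every coordinate. Thus, for fixed count vectors $z,z'$,
$$\|z-z'\|_1\le\ell\quad\Longrightarrow\quad\mathcal K(z)\approx_{\ell\theta,\delta_0}\mathcal K(z').\tag{11}$$

*From the data to the samples.* The vector $Z$ is Poisson with mean $\mu=(sp,\dots,sp)$. By (5), $\|\sqrt p-\sqrt{p'}\|_2\le4\sqrt{\Lambda/B}$, so
$$\big\|\sqrt\mu-\sqrt{\mu'}\big\|_2^2\le16ms\Lambda/B=\theta^2/16 .$$
Split $Z=(U,V)$ and $Z'=(U',V')$ into the coordinates inside and outside the set $I$ of Lemma 3. Take all four parts independent. For any event $O$,
$$\begin{aligned}P[\mathcal K(U,V)\in O]&\le e^{\ell\theta}P[\mathcal K(U',V)\in O]+\delta_0\\&\le e^{\ell\theta}\big(e^{\ell\theta}P[\mathcal K(U',V')\in O]+2\delta_0\big)+\delta_0 .\end{aligned}$$
The first line uses Lemma 3(a). The second uses Lemma 3(b) and (11). Each call is therefore $(2\ell\theta,7\delta_0)$-DP.

*Composition.* There are at most $\ell$ values of $\alpha$ and at most $\ell$ calls for each. Together they cost $2\ell^3\theta=\epsilon/2$ and $7\ell^2\delta_0\le\delta$. The score in the final selection has sensitivity 2, so that step is $\epsilon/2$-DP.

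*Cost.* Step is called only if $n\ge B_{\min}$. In that case $\ell,m,\Lambda,\ln d$ and $1/\lambda$ are at most $n$, and $s\ge1$. Every Poisson vector has conditional total mean at most $5s$. So the $\ell_1$ norm of each argument of Fit has second moment $n^{O(1)}$, and Lemma 2 gives the stated cost. ∎

### G. Proofs of Theorem 2 and Corollary 1

Put $\alpha^*=\Gamma(2K/\zeta)^3\Psi(n)\ge1$. We show that some candidate has expected error $O(\alpha^*+B_{\min})$. The zero candidate has error at most $n$, so we may assume $n\ge\max\{2\alpha^*,B_{\min}\}$. Consider the run with $\alpha\in[\alpha^*,2\alpha^*)$.

In each of its calls, $\lambda s=\alpha/\Gamma$ and $196\ell/\zeta^2\le s\le n/5$. The bound in Lemma 1 is therefore at most $\zeta$.

*One call.* We claim that, except with probability $3(m+1)e^{-\ell}$, the output $y=AY/s$ satisfies
$$|r-y|_\lambda\le\min_{p'\in\Delta}|r-Ap'|_\lambda+16\xi.\tag{12}$$
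Let $p=\mathrm{Fit}(r)$ and $p^\circ=\mathrm{Fit}(Ap)$. By Lemma 1, $|AZ_j/s-Ap|_\lambda\le\zeta$ for all $j$. Since $\zeta\ge1/n$, (5) gives
$$\|\sqrt{p_j}-\sqrt{p^\circ}\|_2\le3\sqrt{\Lambda\zeta}=\xi^{3/2}.$$
By Lemma 4(b), $\|q-p^\circ\|_1\le13\xi$. In particular $\|q\|_1\le2$, and Lemma 1 gives $|Aq-y|_\lambda\le\zeta\le\xi$. Now write
$$r-y=(r-Ap)+(Ap-Ap^\circ)+A(p^\circ-q)+(Aq-y).$$
By (4), the first term is at most the minimum in (12) plus $\xi$, and the second is at most $\xi$. The last two are at most $13\xi$ and $\xi$. This proves (12).

As $m+1\le n$, (12) holds in all calls of the run except with probability $3n\ell e^{-\ell}\le1/n$.

*Halving.* On this event, we claim that after $t$ calls, with $B=n2^{-t}$,
$$G-\hat G=a+z\quad\text{with}\quad\|a\|_1\le B,\quad\|z\|_{\mathcal C}\le16t\xi\alpha.\tag{13}$$
For $t=0$, take $a=G$. Assume (13) and suppose another call is made. Since $a/B\in A\Delta$, the minimum in (12) is at most $\|z\|_{\mathcal C}/(B\lambda)\le16t\xi$. Hence
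$$|r-y|_\lambda\le16(t+1)\xi\le16\ell\xi<1/2.$$
The new residual is $B(r-y)$. By (1), it splits into a part of $\ell_1$ norm at most $B/2$ and a part of $\mathcal C$-seminorm at most $16(t+1)\xi B\lambda=16(t+1)\xi\alpha$. This is (13) for $t+1$.

When the loop ends, (13) bounds the error by $B_{\min}+\alpha/2$. The reset never increases the error, and it caps the error at $3n$. The expected error of this candidate is thus at most $B_{\min}+\alpha^*+3$.

The selection adds at most $(8/\epsilon)\ln(\ell+1)$. Since $\Psi(n)\ge1/8$ and $\Gamma/\zeta^3=O(\ell^{30}/\epsilon^3)$, Theorem 2 follows. ∎

For Corollary 1, let $k=\lfloor\epsilon n/2\rfloor$. If $k<2$, output zero, which has error at most $n\le2\sqrt{n/\epsilon}$. This case also covers $n=1$.

Otherwise run PFS with parameters $(1,\delta)$ on a random $k$-subset, and multiply the result by $n/k$. Privacy follows from Proposition A3(c). Hoeffding's bound for sampling without replacement, applied to the $N$ vertices, shows that the subset sum is within $\sqrt{2k\ln(2N)}$ of $kG/n$ in expectation. PFS adds $\tilde O(\mathrm{Rad}(k))$. The total is $(n/k)\cdot\tilde O(\sqrt{k\ln(2N)})$, as claimed. ∎

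### H. Proofs of Theorems 3 and 4

Up to time $t$, the exact sums involve only indices at most $t-W$. A record with a larger index affects the outputs only through at most $h+1$ runs of PFS. Composition proves Theorem 3.

Each $\hat G_t$ contains at most $h+2$ estimates. By Theorem 2, each has expected error $O\big((h+1)^3\epsilon^{-3}\ln^{30}(dW/\delta)\big)\cdot\mathrm{OPT}(W)$. The triangle inequality gives the first upper bound, and Corollary 1 gives the second in the same way.

For the lower bound, feed a window-private mechanism $t-W$ zeros followed by $W$ arbitrary records. Its output at time $t$ is an $(\epsilon,\delta)$-DP estimate of their sum, so Definition 3 applies. ∎

### I. Proof of Theorem 5

Divide time into epochs of lengths $1,2,4,\dots$. The losses of each epoch are used to compute one point, which is played throughout the next epoch. The point $\mathcal{LO}(0)$ is played until an epoch of length 16 has ended. It suffices to show that $n\ge16$ losses give a point of expected excess risk $\tilde O(\omega)$, where $\omega=\sqrt{\ln(2N)/(\epsilon n)}$.

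Choose $J=2^h\in(\sqrt n/2,\sqrt n]$ and $\eta=(\ln J)/J$. Starting from $w_0=\mathcal{LO}(0)$, set
$$w_{k+1}=(1-\eta)w_k+\eta\,\mathcal{LO}(v_k),\qquad k=0,\dots,J-1,$$
and return $w_J$. In the definition of $v_k$, a *private mean* is the output of Corollary 1 divided by the batch size.

- The vector $v_0$ is the private mean of $\nabla f(w_0)$ over $\lfloor n/(h+1)\rfloor$ losses.
- For $k\ge1$, let $2^j$ be the largest power of two dividing $k$, and let $k'=k-2^j$. Take $n_j=\lfloor2^jn/(J(h+1))\rfloor\ge1$ unused losses. By (7), the vectors $(\nabla f(w_k)-\nabla f(w_{k'}))/(2^{j+1}\eta)$ lie in $\mathbb B$. Let $v_k$ be $v_{k'}$ plus $2^{j+1}\eta$ times their private mean.

Level $j$ occurs $J/2^{j+1}$ times, so at most $n$ losses are used. Each loss enters at most one private mean, and affects later computations only through that output. The algorithm is therefore $(\epsilon,\delta)$-DP.

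Given the past, each batch is i.i.d. By Corollary 1 and symmetrization, a private mean over $b$ losses is within $\tilde O(\sqrt{\ln(2N)/(\epsilon b)})$ of the population mean in expectation. The recursion for $v_k$ uses each level at most once. So $e_k=\|v_k-\nabla F(w_k)\|_{\mathcal C}$ satisfies
$$\mathbb E\,e_k\le\tilde O(\omega)\Big(1+\sum_{j<h}2^{j+1}\eta\sqrt{J/2^j}\Big)=\tilde O(\omega).$$

Let $D_k=F(w_k)-\min_{\mathcal C}F$. The set $\mathcal C$ has $\ell_\infty$ diameter at most 2, so $D_0\le2$. Smoothness, convexity and the definition of $\mathcal{LO}$ give
$$D_{k+1}\le(1-\eta)D_k+2\eta e_k+2\eta^2 .$$
Hence $\mathbb E\,D_J\le2/J+2\max_k\mathbb E\,e_k+2\eta=\tilde O(\omega)$. Multiplying by the length $2n$ of the next epoch and summing over epochs proves the theorem. ∎
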